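# A SHORT PROOF OF THE ROGERS–WAGNER BOUND FOR LOCAL DISCRIMINATION RULES

Claude

*Autonomous unpublished manuscript*

A discrimination rule guesses the state of a new observation from $n$ independent, identically distributed observations with known states. It is $k$-local if it consults only the $k$ nearest of them. For $0\le k<n$, a short argument shows that the deleted estimate of the rule's probability of error has root-mean-square error at most $((k+\frac14)/n)^{1/2}+k/n$, for every distribution. This is the theorem of Rogers and Wagner (1978) with their $2k$ under the square root replaced by $k$. Their covariance analysis is replaced by a known form of Cauchy's inequality for commuting projections, which takes one line to prove. The same argument bounds the mean-square error by $(2k+\frac14)/n$, and neither constant in this bound can be lowered if it is to hold for all $0\le k<n$.

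*Key words and phrases.* Deleted estimate, leave-one-out, nearest neighbor rules, distribution-free bound, commuting projections.

## 1. Introduction.

Let $\xi_i=(X_i,\theta_i,Z_i)$, $0\le i\le n$, be independent and identically distributed. Here $X_i\in\mathbb R^d$ is an *observation* and $\theta_i\in\{1,\dots,M\}$ is its *state*. The variable $Z_i$, uniform on $[0,1]$ and independent of $(X_i,\theta_i)$, serves to break ties. The task is to guess $\theta_0$ from $X_0$, $Z_0$ and the *data* $D_n=(\xi_1,\dots,\xi_n)$. Nothing is assumed about the distribution of $(X_0,\theta_0)$.

Given a point $(x,z)$, rank the triples of the data by $\|x-X_i\|$, settling ties first by $|z-Z_i|$ and then by index. Deleting one triple does not disturb the order of the others. A rule is *$k$-local* if its decision at $(x,z)$ is

$$g(x,z,\xi^1,\dots,\xi^k),\tag{1.1}$$

where $\xi^1,\dots,\xi^k$ are the first $k$ triples in the ranking and $g$ is a fixed measurable function. The standard example is the $k$-nearest neighbor vote studied by Cover and Hart (1967).

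Let $e_0$ be the indicator that the rule, using $D_n$, misses $\theta_0$ at $(X_0,Z_0)$. For $1\le i\le n$, let $e_i$ be the indicator that it misses $\theta_i$ at $(X_i,Z_i)$ when using $D_n$ with $\xi_i$ deleted. This requires $k<n$. The *probability of error* and its *deleted estimate* are

$$L_n=E(e_0\mid D_n),\qquad \hat L_n=\frac1n\sum_{i=1}^n e_i .$$

Theorem 2.1 of Rogers and Wagner (1978), with its three terms collected into a square, states that every $k$-local rule satisfies

$$E(\hat L_n-L_n)^2\le\left(\sqrt{\frac{2k+\frac14}{n}}+\frac kn\right)^2 .\tag{1.2}$$

Their proof first centers each $e_i$ at its conditional mean given the rest of the data, at a cost of $k/n$. The main work is then to bound the covariances of the centered errors. For this they introduce the error probabilities of the rule with two triples deleted, and split the sum of covariances into three sums. One is handled by exchangeability, one by conditioning and one by counting neighbors. The variances are treated separately.

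The same paper contains a second method, based on symmetry, which Devroye and Wagner (1979a, b) developed further. It leads to the bound $(6k+1)/n$ in Devroye, Györfi and Lugosi (1996, Chapter 24), and to $(3k+\frac12)/n$ through Lemma 9 of Bousquet and Elisseeff (2002). These bounds do not imply (1.2). The original proof is the only earlier one we know that is carried through to its constants.

We keep the centering step of Rogers and Wagner and their count of neighbors, and replace the analysis of variances and covariances by Lemma 2.2 below. The ingredients of that lemma are known. The identity behind it is the discrete Skorokhod isometry of Decreusefond and Halconruy (2019, Theorem 2.9). Du, Liu, Li and Guo (2026, display (4)) use the same exchange of indices to compare the error of cross-validation with its naive standard error. Comparison with an arbitrary function that ignores one coordinate is familiar from the Efron–Stein inequality (Boucheron, Lugosi and Massart (2013, Theorem 3.1)). Related bounds in terms of loss stability are due to Kumar et al. (2013) and Bayle et al. (2020).

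The contribution here is the resulting proof of (1.2), two stronger bounds, and an example showing where they are sharp. None of the results cited above is assumed.

## 2. Results.

From now on $\langle U,V\rangle=E(UV)$ and $\|U\|^2=EU^2$. The following theorem contains (1.2).

**THEOREM 2.1.** *Let $0\le k<n$. For all $d$ and $M$, every distribution and every $k$-local rule,*

$$\|\hat L_n-L_n\|\le\sqrt{\frac{k+\frac14}{n}}+\frac kn .\tag{2.1}$$

We begin with an inequality that does not involve locality. Let $E_j$ integrate out $\xi_j$ with the other triples held fixed, and put $Q_jU=U-E_jU$. Since $E_j$ is a conditional expectation, $Q_j$ is an orthogonal projection in $L^2$. The $Q_j$ commute by Fubini's theorem. Sums below run from $1$ to $n$.

**LEMMA 2.2.** *If $U_i$ and $V_{ij}$ are bounded functions of the triples and $V_{ij}$ does not depend on $\xi_j$, then*

$$\Big\|\sum_iQ_iU_i\Big\|^2\le\sum_{i,j}\|U_i-V_{ij}\|^2 .$$

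**PROOF.** We have

$$\sum_{i,j}\langle Q_iU_i,Q_jU_j\rangle=\sum_{i,j}\langle Q_jU_i,Q_iU_j\rangle\le\sum_{i,j}\|Q_jU_i\|^2\le\sum_{i,j}\|U_i-V_{ij}\|^2 .$$

The first step holds because the $Q_j$ are self-adjoint and commute, the second by $ab\le(a^2+b^2)/2$, and the third because $Q_jU_i=Q_j(U_i-V_{ij})$. ∎

**PROOF OF THEOREM 2.1.** For $0\le i\le n$ and $1\le j\le n$ with $j\ne i$, let $e_{ij}$ be $e_i$ recomputed with $\xi_j$ removed from the data it uses. (If fewer than $k$ triples remain, take $e_{ij}=0$.) Put $e_{jj}=\frac12$. Then $e_{ij}$ does not depend on $\xi_j$. Only the removal of one of the $k$ nearest triples can change a decision, so

$$\text{for each } i,\quad e_{ij}\ne e_i\ \text{ for at most } k \text{ indices } j\ne i.\tag{2.2}$$

Since $\xi_i$ and $\xi_0$ have the same distribution, $E_ie_i=E_0e_{0i}$. Also $L_n=E_0e_0$, and hence

$$n(\hat L_n-L_n)=S+E_0\sum_i(e_{0i}-e_0),\qquad\text{where } S=\sum_iQ_ie_i .\tag{2.3}$$

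By (2.2), the term added to $S$ is at most $k$ in absolute value. By the lemma and (2.2),

$$\|S\|^2\le E\sum_{i,j}(e_i-e_{ij})^2\le n\left(k+\tfrac14\right).$$

The triangle inequality gives (2.1). ∎

This completes the proof of the Rogers–Wagner theorem. Another choice of $V_{ij}$ shows that the term $k/n$ in (1.2) may simply be erased.

**THEOREM 2.3.** *Under the assumptions of Theorem 2.1,*

$$E(\hat L_n-L_n)^2\le\frac{2k+\frac14}{n}.\tag{2.4}$$

**PROOF.** The left side is at most $1$, so we may suppose that $t=k/n\le\frac12$. Apply the lemma with $U_i=e_i$ and $V_{ij}=t+(1-2t)e_{ij}$. Then $|e_i-V_{ii}|=\frac12$. For $j\neq i$, the quantity $|e_i-V_{ij}|$ is at most $t$ when $e_{ij}=e_i$, and at most $1-t$ in any case. By (2.2),

$$\|S\|^2\le n\left(\tfrac14+k(1-t)^2+(n-k)t^2\right)=n\left(k+\tfrac14\right)-k^2 .$$

Taking every $V_{ij}=\frac12$ instead gives $\|S\|\le n/2$. Thus (2.3) yields

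$$n^2E(\hat L_n-L_n)^2\le\|S\|^2+k^2+2k\|S\|\le n\left(k+\tfrac14\right)+nk. \qquad ∎$$

Let $b$ be the smaller of the two bounds on $E(\hat L_n-L_n)^2$ given by (2.1) and (2.4), and let $L^*$ be the Bayes probability of error. Chebyshev's inequality and $L^*\le L_n$ give the confidence statements of Rogers and Wagner with this $b$.

**COROLLARY.** *Under the assumptions of Theorem 2.1, for every $\varepsilon>0$, both $P\{|\hat L_n-L_n|\ge\varepsilon\}$ and $P\{L^*\ge\hat L_n+\varepsilon\}$ are at most $b/\varepsilon^2$.*

## 3. Remarks.

The core of Lemma 2.2 is Cauchy's inequality $(\sum_i q_iu_i)^2\le\sum_{i,j}(q_ju_i)^2$, with the numbers $q_j$ replaced by commuting projections. Each term on its right side concerns the decision at a single observation. For this reason the proof never has to examine the joint behavior of two errors. It needs no twice-deleted error probabilities and no estimate of the chance that one observation neighbors another. The convention $e_{jj}=\frac12$ lets one inequality cover the variances and covariances together.

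Rogers and Wagner left the sharpness of their bound open. They observed that $\frac14$ is necessary when $k=0$, since a constant decision with two equally likely states has mean-square error $1/(4n)$. The coefficient of $k$ can be tested with a parity rule, a familiar source of bad cases for cross-validation (Kearns and Ron (1999), Du et al. (2026)).

Fix $m\ge2$. Let the observations be uniform on $\{1,\dots,m\}$, and let every state be $1$. At $x$, the rule decides $2$ if an odd number of the $k$ nearest observations equal $x$, and decides $1$ otherwise. Let $n\to\infty$ through even values with $k=\lceil n/m+n^{2/3}\rceil$, and let $N_a$ count the observations in the data that equal $a$.

By Chebyshev's inequality, all $N_a$ are at most $k$ with probability tending to one. On that event, a new observation at $a$ is misclassified exactly when $N_a$ is odd, and a deleted one exactly when $N_a$ is even. Since $N_a/n\to1/m$ in probability, the bounded variable

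$$\hat L_n-L_n-\frac1m\sum_{a=1}^m(-1)^{N_a}$$

tends to $0$ in probability, and hence in $L^2$. For $a\ne a'$, the sum $N_a+N_{a'}$ is binomial with parameters $n$ and $2/m$, so $E(-1)^{N_a+N_{a'}}=(1-4/m)^n$. Therefore

$$\frac nk\,E(\hat L_n-L_n)^2\longrightarrow\begin{cases}2,&m=2,\\ 1,&m\ge3.\end{cases}\tag{3.1}$$

The case $m=2$ shows that a bound $(\alpha k+\beta)/n$ valid for all $0\le k<n$ must have $\alpha\ge2$. Together with the case $k=0$, this makes (2.4) the best bound of that form. Letting $m$ grow slowly enough gives a sequence of problems with $k\to\infty$ and $k/n\to0$ along which the ratio of the two sides of (2.1) tends to $1$.

No sharpness is claimed for a fixed $k\ge1$ or for a particular rule. For the majority vote with two states, Devroye and Wagner (1979a) obtain a mean-square bound of the smaller order $k^{1/2}/n$.

Finally, locality enters only through (2.2), and the proofs remain valid when the errors take values anywhere in $[0,1]$. Both theorems therefore hold for any measurable loss with values in $[0,1]$, and for observations in any measurable space ranked by any measurable dissimilarity.
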